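\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Most Inputs of a Random Network Are Mode Connected,\\ but Not All}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Much is known about the connectivity of decision regions in networks that are narrower than their input, and little in wide networks. Vrabel, Shem-Ur, Oz and Krueger \cite{VSOK} conjectured that in a random network, two inputs with similar outputs are joined by a path on which the output barely changes, except with probability exponentially small in the input dimension. We prove this for fully connected and convolutional networks of constant depth, with any non-constant Lipschitz activation, when the width is at least proportional to the input dimension. Such a condition on the width is necessary. We also show that connectivity does not extend to all inputs: the decision regions of a deep and wide random ReLU network have exponentially many components, one of which carries almost all the mass. Our paths are made of adversarial perturbations of a straight segment. They are controlled through the Fourier bound of Daniely and Mehalel \cite{DM} on random convolutional operators.
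\end{abstract}

\section{Introduction}
Take two pictures that a classifier labels ``Dog'', and fade the first into the second. The mixtures seen on the way need not be labeled ``Dog'', and the output of the network may move far from its values at the two ends. We may ask whether some other continuous deformation keeps the output nearly fixed. If so, the two pictures are called \emph{mode connected}. Nothing in the definition of a neural network guarantees this, since a wide network can approximate functions whose level sets have many pieces. Yet in experiments such deformations are found easily, and they look almost the same as the plain fade.

This was observed by Fawzi, Moosavi-Dezfooli, Frossard and Soatto \cite{FMFS}. They joined images of the same class by nearly straight paths within that class, and suggested that the decision regions of deep networks are connected. The work \cite{VSOK} found paths of low loss between inputs, in untrained networks as well as in trained ones.

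\subsection{Background and related work}
The known connectivity theorems concern narrow networks. Nguyen, Mukkamala and Hein \cite{NMH} proved that decision regions are connected if no layer is wider than the one before it, the weight matrices have full rank, and the activation is an increasing bijection of $\R$. See \cite{BDS,BD} for related results and weaker conditions on the activation. These arguments pull a path back through surjective layers, so they stop working once a layer is wider than the input.

For random networks, \cite[Conjecture 5.1]{VSOK} makes the following prediction. Let $F$ be a network at initialization, with Lipschitz activations and input dimension $d_X$. Call two inputs \emph{$\delta$-connected} if they are joined by a continuous path along which $F$ stays within distance $\delta$ of some fixed value. Then for all $0<\delta'<\delta$, random inputs $x_0,x_1$ should satisfy
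\begin{equation}\label{eq:conj}
\Pr\big[x_0,x_1\text{ are $\delta$-connected}\ \big|\ |F(x_0)-F(x_1)|\le\delta'\big]=1-O\big(e^{-\tilde\delta\, d_X}\big)
\end{equation}
as $d_X\to\infty$, with an exponent $\tilde\delta=O(\delta)$. Here we use the Euclidean distance as the loss, which is the case discussed there. The evidence in \cite{VSOK} comes from a percolation model in which small cubes of the input space receive independent outputs. Its authors point out that this independence does not hold in a network. We know of no proof of \eqref{eq:conj} for wide networks, even with $o(1)$ in place of the exponential term.

Our tools come from the theory of adversarial examples in random networks \cite{DS,BCGT,BBC,MW}, and most directly from Daniely and Mehalel \cite{DM}. They split a random convolution over a finite abelian group $G$ into Fourier blocks, and show that its norm is bounded once the number of channels exceeds a multiple of $\log|G|$. Together with the randomness of the last layer, this makes the gradient of the network large and stable around a given input, so that a tiny step changes the predicted class. Their network has a $C^2$ activation and layers that do not expand much. They do not consider connectivity.

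\subsection{Our contribution}
We show that the mechanism that creates adversarial examples also creates connectivity. If a small perturbation can push the output in any direction, then it can cancel the variation of the output along a segment. This gives three results.

First, we prove \eqref{eq:conj} for fully connected and convolutional networks whose width is at least a constant fraction of $d_X$. The width may be arbitrarily large, and the activation may be any non-constant Lipschitz function. The exponent we get does not depend on $\delta$. An example shows that \eqref{eq:conj} fails in general for width $o(d_X)$.

Second, the paths are nearly straight, as in the experiments. With high probability their distance from the segment is of the order of an adversarial perturbation. This holds already for convolutional networks with logarithmically many channels.

Third, we show that the decision regions of random networks are nevertheless \emph{not} connected in general. For a wide ReLU network of large constant depth with the usual initialization, each region has at least $e^{d_X}$ components that contain very confidently classified points. All components but one together have exponentially small mass, so sampling does not reveal them.

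Our results have some limits. The depth is constant, a hidden layer may be narrower than the preceding hidden layer only by a constant factor, and the network is not trained. The conjecture is phrased for general tensor programs, and we treat its two basic architectures. For a convolutional network with far fewer channels than input coordinates, our overall failure probability is exponentially small in the number of channels, and we do not know the true rate.

\subsection{Paper organization}
Section~\ref{sec:prem} describes the model and lists the standard facts that we use. The results are stated in Section~\ref{sec:results}, and the arguments are outlined in Section~\ref{sec:sketch}.

The full proofs follow. Sections~\ref{sec:norm}--\ref{sec:robust} study the network near a single input. Section~\ref{sec:main} assembles this local information into a path. Section~\ref{sec:negative} proves the two negative results.

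\section{Preliminaries}\label{sec:prem}

\subsection{Architecture}
We use the model of \cite{DM}, with biases and several outputs added. Let $G$ be a finite abelian group, let $d_0,\dots,d_t$ be numbers of channels, and put $N_\ell=|G|d_\ell$. We identify functions $G\to\R^{d_\ell}$ with vectors in $\R^{N_\ell}$, so the input dimension is $d_X=N_0$. Layer $\ell$ has any number $n$ of distinct offsets $g_1,\dots,g_n\in G$, matrices $W_1,\dots,W_n\in\R^{d_\ell\times d_{\ell-1}}$, and a bias $b_\ell\in\R^{d_\ell}$. Its linear part is
\[
(\Lambda_\ell f)(g)=\frac1{\sqrt n}\sum_{i=1}^nW_if(g_ig).
\]
The $nd_{\ell-1}$ coordinates that are read in this sum form the \emph{patch} of layer $\ell$ at $g$. Starting from $h^{(0)}=x$, the network computes
\[
z^{(\ell)}=\Lambda_\ell h^{(\ell-1)}+b_\ell,\qquad h^{(\ell)}=\sigma(z^{(\ell)}),\qquad H(x)=h^{(t)},\qquad F(x)=UH(x)\in\R^k,
\]
where the same bias is added at every position. The trivial group gives a fully connected network. The \emph{decision regions} are the sets $\{F_i>\max_{j\ne i}F_j\}$ if $k\ge2$, and the sets $\{F>0\}$ and $\{F<0\}$ if $k=1$.

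The activation $\sigma$ is $L$-Lipschitz and not constant. We set $\sigma'=0$ on the null set where the derivative does not exist. We fix $\kappa\ge1$ and assume that
\[
d_\ell\ge d_{\ell-1}/\kappa\qquad\text{for }2\le\ell\le t .
\]
No relation between $d_0$ and $d_1$ is assumed. Put $N=\min\{N_0,N_1\}$.

We write $|\cdot|$, $|\cdot|_\op$ and $|\cdot|_F$ for the Euclidean, spectral and Frobenius norms. On each $\R^{N_\ell}$ we mostly use the normalized norm $\norm v=|v|/\sqrt{N_\ell}$ and its inner product. For a linear map $P$ between two such spaces, $\norm P$ is the operator norm with respect to the normalized norms, and $\nu(P)$ is the root mean square of the Euclidean norms of its rows.

\subsection{Initialization of the network}
All parameters are independent centered Gaussians. The variance is $1/d_{\ell-1}$ for the weights of layer $\ell$, it is $\beta^2\ge0$ for the biases, and it is $1/N_t$ for the entries of $U$. Thus $Uv\sim\cN(0,\norm v^2I_k)$ for fixed $v$. Unless stated otherwise, \emph{constants} depend only on $t,\sigma,\beta,\kappa$. The positive constants $c,C$ may change from line to line.

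An input $x$ is \emph{regular} if every coordinate of $z^{(1)}(x)$ has variance in $[1/\kappa,\kappa]$. This variance is $\beta^2$ plus the mean square of $x$ on a patch. A pair $x_0,x_1$ is \emph{regular} if $x_s=(1-s)x_0+sx_1$ is regular for all $s\in[0,1]$. If $\beta>0$ and $\kappa$ is large enough, every pair in $[-1,1]^{N_0}$ is regular. For a fully connected network, also with $\beta=0$, two independent standard Gaussian inputs form a regular pair except with probability $O(e^{-N_0/\kappa})$, again for large enough $\kappa$.

\subsection{Gaussian and topological tools}
The first five facts can be found in \cite{LT,Ver}.
\begin{enumerate}
\item[(T1)] \emph{Concentration.} If $f$ is $K$-Lipschitz and $\zeta$ is a standard Gaussian vector, then $\Pr[f(\zeta)>\E f(\zeta)+Ku]\le e^{-u^2/2}$.
\item[(T2)] \emph{Gordon's inequalities, combined with concentration.} Let $P$ be a fixed matrix and $\Gamma$ a standard Gaussian matrix with $m$ columns. With probability at least $1-2e^{-u^2/2}$, all unit vectors $a$ satisfy $\big||P\Gamma a|-|P|_F\big|\le(\sqrt m+1+u)|P|_\op$.
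\item[(T3)] \emph{Bernstein's inequality.} The average of $d$ iid variables of sub-exponential norm at most $K$ is within $u$ of its mean, except with probability $2e^{-cd\min\{u/K,\,u^2/K^2\}}$.
\item[(T4)] \emph{The Chevet and Dudley bounds.} Suppose that $\norm v\le\Delta$ on $T\subset\R^{N_t}$, and that $T$ can be covered by $M(u)$ balls of radius $u$. Then $\E\sup_{v\in T}|Uv|\le C\big(\Delta\sqrt k+\int_0^\Delta\sqrt{\log M(u)}\,du\big)$ for an absolute constant $C$.
\item[(T5)] \emph{Slepian's lemma.} Lowering the correlations in a jointly Gaussian family of standard variables makes its maximum stochastically larger.
\item[(T6)] \emph{Browder's theorem} \cite{Bro}. Let $Y$ be a closed Euclidean ball and $T:[s_-,s_+]\times Y\to Y$ a continuous map. The set $\{(s,v):T(s,v)=v\}$ has a connected subset that meets both $\{s_-\}\times Y$ and $\{s_+\}\times Y$.
\end{enumerate}

\section{Results}\label{sec:results}
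The main theorem trades the distance of the path from the segment against the failure probability.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ for which the following holds. Suppose that $d_1\ge C\log(2|G|)$, and let $\rho\in(0,1]$ satisfy $\rho^2N\ge Ck$. Fix a regular pair $x_0,x_1$. With probability at least $1-e^{-cd_1}$ over the hidden layers, and then with probability at least $1-e^{-c\rho^2N}$ over $U$, there is a continuous path from $x_0$ to $x_1$ such that for every point $x$ on it:
\begin{enumerate}
\item $x$ is within normalized distance $\rho$ of the segment $[x_0,x_1]$;
\item $F(x)$ is within distance $e^{-N}$ of the segment $[F(x_0),F(x_1)]$.
\end{enumerate}
\end{theorem}

Suppose that $d_1\ge d_0$, and take $\rho$ to be a large multiple of $\sqrt{k/N}$. Then the Euclidean distance of the path from the segment is $O(\sqrt k)$, although the segment itself may have length of order $\sqrt{N_0}$. The other extreme, $\rho=1$, gives the conjecture.

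\begin{corollary}\label{cor:conj}
Fix $k$, suppose that $d_1\ge N_0/\kappa$, and let $N_0\to\infty$. Let $x_0,x_1$ be random inputs, independent of the network, that form a regular pair except with probability $O(e^{-N_0/\kappa})$.
\begin{enumerate}
\item For all fixed $0<\delta'<\delta$, equation \eqref{eq:conj} holds, with a constant $\tilde\delta>0$ that does not depend on $\delta,\delta'$.
\item Suppose that $x_0,x_1$ are independent with the same law $\mathcal D$. With probability $1-O(e^{-cN_0})$, every nonempty decision region has a connected component whose complement in that region has $\mathcal D$-measure at most $e^{-cN_0}$.
\end{enumerate}
\end{corollary}

In \cite{VSOK} a scalar output is normalized to lie in $[0,1]$. The first part, and its proof, remain valid if $F$ is followed by a monotone Lipschitz map such as a sigmoid. The assumption on the width cannot be dropped.

\begin{proposition}\label{prop:width}
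Consider a fully connected network with one hidden layer of width $w$, with $\sigma(z)=|z|$, $\beta=0$ and $k=1$. Let $x_0\perp x_1$ with $\norm{x_0}=\norm{x_1}=1$, and let $0<\delta'<\delta<1/2$. In every input dimension, with probability at least $\delta'e^{-Cw}$ we have $|F(x_0)-F(x_1)|\le\delta'$ while $x_0,x_1$ are not $\delta$-connected.
\end{proposition}

Nor can the inputs be allowed to depend on the network, even in the most standard architecture.

\begin{theorem}\label{thm:islands}
There is an absolute constant $t_0$ such that for every $t\ge t_0$ there are $c,C>0$ with the following property. Consider a fully connected network with input dimension $d\ge C$ and $t$ hidden layers of width $w\ge Cd$, with $\sigma(z)=\sqrt2\max\{z,0\}$, $\beta=0$ and $k=1$. With probability at least $1-e^{-cd}$, each decision region has at least $e^d$ connected components that contain a point $x$ with $\norm x=1$ and $|F(x)|\ge c\sqrt d$.
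\end{theorem}

For comparison, a fixed input of norm one has $|F(x)|=O(1)$ with high probability. Since $F$ is positively homogeneous, two of the points in Theorem~\ref{thm:islands} can be rescaled to have exactly the same output, at least $c\sqrt d$. They are then not $\delta$-connected for any $\delta<c\sqrt d/2$.

\section{Proof sketch}\label{sec:sketch}
This section is informal, and the later proofs do not rely on it.

\subsection{Proof sketch of Theorem~\ref{thm:main}}
Let $y_s=(1-s)F(x_0)+sF(x_1)$. We look for a small correction that moves $x_s$ to a point with output $y_s$. The corrections have the form $\Gamma a$, where $\Gamma$ is an auxiliary $N_0\times m$ Gaussian matrix and $m$ is a small constant fraction of $N$. We establish three properties.
\begin{enumerate}
\item The error $|F(x_s)-y_s|$ is at most a small multiple of $\rho\sqrt m$.
\item The derivative of $a\mapsto F(x_s+\Gamma a)$ has $k$ singular values of order at least $\sqrt m$.
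\item On a ball of radius of order $\rho$, this map is affine up to a small multiple of $\rho\sqrt m$.
\end{enumerate}
These play the roles of the three main lemmas of \cite{DM}, and together they show that a correction exists for each $s$. It need not be unique, nor depend continuously on $s$. Browder's theorem still gives a connected family of corrections. To make the family begin and end at the given inputs, we let the radius of the ball shrink geometrically near $s=0$ and $s=1$.

The third property needs a new argument. The stability estimate of \cite{DM} uses a second derivative, and it deteriorates when the layers expand. We instead linearize the feature map $H$ on the range of $\Gamma$. For one fixed $a$, the linearization error is small in mean square, because $\sigma$ is differentiable almost everywhere. The Fourier bound on the layers shows that this error concentrates at rate $e^{-cN}$, even when there are few channels. This pays for a net of the $m$-dimensional ball. Finally, the errors form a Lipschitz image of that ball, so $U$ enlarges them by a factor of order $\sqrt m$, however large $N_t$ is.

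\subsection{Proof sketch of Theorem~\ref{thm:islands}}
Up to an additive constant, a ReLU network of depth $t$ is a Gaussian field on the sphere with correlation length of order $1/t$. For any constant $q$ and large enough $t$, the sphere therefore contains $e^{qd}$ caps on which the field is nearly independent. In each cap we choose one linear statistic of the field. It is positively correlated with the value at the center, and negatively correlated with every value on the boundary. In some cap this statistic reaches about $\sqrt{2qd}$. For large $q$ it overwhelms the other fluctuations there, which leaves a positive center inside a negative boundary.

\section{The norm of a single linear convolutional layer}\label{sec:norm}
The next lemma is the upper bound of \cite[Theorem 3.2]{DM}, in a form that allows expanding layers. We repeat its Fourier argument.

\begin{lemma}\label{lem:norm}
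With probability at least $1-4|G|\sum_{\ell=1}^t e^{-d_\ell/2}$, we have $\norm{\Lambda_\ell}\le8\max\{1,\sqrt{d_{\ell-1}/d_\ell}\}$ for all $\ell$. In particular, $\norm{\Lambda_1}\le8\sqrt{N_0/N}$, and $\norm{\Lambda_\ell}\le8\sqrt\kappa$ for $\ell\ge2$.
\end{lemma}

\begin{proof}
For a character $\chi$ of $G$ and $v\in\C^{d_{\ell-1}}$, the operator $\Lambda_\ell$ sends the function $g\mapsto\chi(g)v$ to $g\mapsto\chi(g)\widehat W(\chi)v$, where $\widehat W(\chi)=n^{-1/2}\sum_i\chi(g_i)W_i$. The $|G|$ characters form an orthogonal basis of the functions on $G$. Hence $|\Lambda_\ell|_\op=\max_\chi|\widehat W(\chi)|_\op$.

Both the real and the imaginary part of $\widehat W(\chi)$ have iid centered Gaussian entries of variance at most $1/d_{\ell-1}$. By (T2) with $P=I$ and $u=\sqrt{d_\ell}$, each has spectral norm at most $1+3\sqrt{d_\ell/d_{\ell-1}}$, except with probability $2e^{-d_\ell/2}$. Take a union bound, and use $\norm{\Lambda_\ell}=\sqrt{d_{\ell-1}/d_\ell}\,|\Lambda_\ell|_\op$.
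\end{proof}

\section{Lower bounding the Jacobian}\label{sec:jacobian}
Fix an input $x$, and let $D_\ell$ be the diagonal matrix with entries $\sigma'(z^{(\ell)}_i)$. Define
\[
J_0=I,\qquad P_\ell=\Lambda_\ell J_{\ell-1},\qquad J_\ell=D_\ell P_\ell,\qquad J=J(x)=J_t .
\]
Let $R^{(\ell)}_i$ be the Euclidean norm of row $i$ of $P_\ell$. On the event of Lemma~\ref{lem:norm}, there is a constant $B\ge1$ such that
\begin{equation}\label{eq:opnorms}
\norm P\le B\sqrt{N_0/N}\qquad\text{for }P\in\{I,P_1,\dots,P_t,J\}.
\end{equation}
To measure how well $\sigma$ is approximated by its tangent, put
\[
\omega_r(z)=\sup_{0<|h|\le r}\frac{|\sigma(z+h)-\sigma(z)-\sigma'(z)h|}{|h|},\qquad
\Omega_r(z,R)=\E_{\zeta\sim\cN(0,1)}\big[R^2\zeta^2\,\omega_{rR|\zeta|}(z)^2\big],
\]
with $\omega_0=0$. Both functions are nondecreasing in $r$. We have $\omega_r\le2L$, and $\omega_r(z)\to0$ as $r\to0$ for almost every $z$.

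As in \cite{DM}, we average over the channels at one position, and then take a union bound over the positions.

\begin{lemma}\label{lem:typical}
There is a constant $\gamma\in(0,1)$ such that, after enlarging the constant $B$, the following holds. For every $\eta\in(0,1)$ there are $r_\eta,c_\eta>0$ such that each regular input $x$ has the properties below with probability at least $1-C|G|e^{-c_\eta d_1}$:
\begin{enumerate}
\item $\norm{z^{(1)}}\le B$, and $\nu(P_\ell)\le B$ for all $\ell$;
\item $\nu(J)\ge3\gamma$ and $\norm{H(x)}\ge\gamma$;
\item $\frac1{N_\ell}\sum_i\Omega_{r_\eta}(z^{(\ell)}_i,R^{(\ell)}_i)\le\eta^2$ for all $\ell$.
\end{enumerate}
\end{lemma}

We call $x$ \emph{typical} for the hidden layers if these three properties hold.

\begin{proof}
Let $M_g$ be the matrix of the rows of $J_{\ell-1}$ that belong to the patch of layer $\ell$ at $g$, and let $\mu_\ell(g)=\nu(M_g)^2$. Let $V_\ell(g)$ be $\beta^2$ plus the mean square of $h^{(\ell-1)}$ on the same patch. We show by induction that, with the stated probability,
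\begin{equation}\label{eq:induction}
1/\kappa_\ell\le V_\ell(g),\ \mu_\ell(g)\le\kappa_\ell\qquad\text{for all }g,
\end{equation}
where the constants $\kappa_\ell$ do not depend on $\eta$. For $\ell=1$ this holds since $x$ is regular and $\mu_1=1$.

Condition on the layers before $\ell$, assume \eqref{eq:induction}, and fix $g$. The pairs $(z^{(\ell)}_i,R^{(\ell)}_i)$ of the $d_\ell$ channels at $g$ are iid. Denote one of them by $(z,R)$. Then $z\sim\cN(0,V_\ell(g))$ and $R=|M_g^\top\alpha|$, where $\alpha\sim\cN(0,I/(nd_{\ell-1}))$ is the filter of the channel. So $R^2$ is a nonnegative combination of squared standard Gaussians with total weight $\mu_\ell(g)$. It follows that
\begin{equation}\label{eq:five}
z^2,\qquad R^2,\qquad\sigma(z)^2,\qquad\sigma'(z)^2R^2,\qquad\Omega_r(z,R)
\end{equation}
all have sub-exponential norm at most a constant, uniformly in $r$. We now estimate the last three means.

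Since $\sigma$ is Lipschitz and not constant, there is $c_1>0$ such that both $\{|\sigma|\ge c_1\}$ and $\{|\sigma'|\ge c_1\}$ have positive Lebesgue measure. By \eqref{eq:induction}, $z$ falls in each of these sets with probability at least a constant $p>0$. Hence $\E\sigma(z)^2\ge pc_1^2$. Any centered Gaussian $\xi$ satisfies $\xi^2\ge(p/2)^2\E\xi^2$ with probability at least $1-p/2$. Therefore, however $\xi$ depends on $z$,
\[
\E[\sigma'(z)^2\xi^2]\ge c_1^2(p/2)^3\,\E\xi^2 .
\]
Summing over the coordinates $\xi$ of $M_g^\top\alpha$ gives $\E[\sigma'(z)^2R^2]\ge c_1^2(p/2)^3\mu_\ell(g)$.

For the last variable, apply Cauchy--Schwarz and split according to whether $R|\zeta|\le r^{-1/2}$. Markov's inequality gives
\[
\E\,\Omega_r(z,R)\le(3\E R^4)^{1/2}\big(\E\,\omega_{\sqrt r}(z)^4+16L^4\kappa_\ell\, r\big)^{1/2}.
\]
The density of $z$ is at most $\kappa_\ell$ times the density of $\cN(0,\kappa_\ell)$. By dominated convergence, the right side tends to zero with $r$, uniformly under \eqref{eq:induction}. Choose $r_\eta$ so that it is at most $\eta^2/2$ for every $\ell$.

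Now apply (T3) to the five variables in \eqref{eq:five} at every position. Except with probability $C|G|e^{-c_\eta d_\ell}$, the channel averages of the first four are at most a constant, those of the third and fourth are at least a positive constant, and that of the fifth is at most $\eta^2$. These constants do not depend on $\eta$. Averaging the third and fourth over a patch of the next layer gives $V_{\ell+1}-\beta^2$ and $\mu_{\ell+1}$, so the induction continues. Averaging over $G$ gives the three properties. The probability bound follows from $d_\ell\ge d_1/\kappa^t$.
\end{proof}

\section{Robustness of the linear approximation}\label{sec:robust}

\subsection{The hidden layers}
Let $\Gamma$ be an $N_0\times m$ standard Gaussian matrix, independent of the network.

\begin{lemma}\label{lem:linear}
There is a constant $C_1$ such that for every $\eta\in(0,1)$ there is $c'_\eta>0$ with the following property. Fix hidden layers that satisfy the bounds of Lemma~\ref{lem:norm}, a typical input $x$, a radius $0<r\le r_\eta$, and $1\le m\le c'_\eta N$. With probability at least $1-Ce^{-m}$ over $\Gamma$:
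\begin{enumerate}
\item for all $a\in\R^m$ and all $\ell$, we have $\norm{\Gamma a}\le 2B|a|$, $\norm{P_\ell\Gamma a}\le2B|a|$ and $\norm{J\Gamma a}\ge2\gamma|a|$;
\item for all $|a|\le r$, we have $\norm{H(x+\Gamma a)-H(x)-J\Gamma a}\le C_1\eta r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be one of the matrices in \eqref{eq:opnorms}, and let $N'$ be its number of rows. Then $P/\sqrt{N'}$ has Frobenius norm $\nu(P)$ and spectral norm at most $B/\sqrt N$. By (T2) with $u=\sqrt{2m}$, except with probability $2e^{-m}$,
\[
\big|\norm{P\Gamma a}-\nu(P)|a|\big|\le4B\sqrt{m/N}\,|a|\le\gamma|a|\qquad\text{for all }a,
\]
provided that $c'_\eta\le(\gamma/4B)^2$. This proves the first part.

For the second part, fix $\ell$, write $z=z^{(\ell)}(x)$, and put
\[
f_\ell(a)=\norm{\sigma(z+P_\ell\Gamma a)-\sigma(z)-D_\ell P_\ell\Gamma a}.
\]
This is a $2L$-Lipschitz function of the vector $P_\ell\Gamma a$. Fix $a$ with $|a|\le r$, and write $\Gamma a=|a|\zeta$, where $\zeta$ is a standard Gaussian vector. Coordinate $i$ of $P_\ell\Gamma a$ is a centered Gaussian with standard deviation $|a|R^{(\ell)}_i$. Since $x$ is typical,
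\[
\E f_\ell(a)^2\le\frac{|a|^2}{N_\ell}\sum_i\Omega_{|a|}(z_i,R^{(\ell)}_i)\le\eta^2r^2 .
\]
By \eqref{eq:opnorms}, $f_\ell(a)$ is a $2LBr/\sqrt N$-Lipschitz function of $\zeta$ in the Euclidean norm. So (T1) gives
\[
\Pr[f_\ell(a)>2\eta r]\le\exp\big(-\eta^2N/(8L^2B^2)\big).
\]
The ball $\{|a|\le r\}$ has an $\eta r$-net of size at most $(3/\eta)^m$. If $c'_\eta$ is small enough, then $f_\ell\le2\eta r$ on the net except with probability $e^{-m}$. By the first part, $f_\ell$ is $4LB$-Lipschitz in $a$. Hence $f_\ell\le(2+4LB)\eta r$ on the whole ball.

Finally, let $e_\ell=\norm{h^{(\ell)}(x+\Gamma a)-h^{(\ell)}(x)-J_\ell\Gamma a}$. Then $e_1=f_1(a)$. For $\ell\ge2$, the vector $z^{(\ell)}(x+\Gamma a)$ is within $\norm{\Lambda_\ell}e_{\ell-1}$ of $z^{(\ell)}(x)+P_\ell\Gamma a$. Therefore $e_\ell\le8L\sqrt\kappa\,e_{\ell-1}+f_\ell(a)$, and so $e_t\le C_1\eta r$.
\end{proof}

\subsection{Adding the final layer}
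The effect of $U$ on a family of error vectors depends on the dimension of the family, and not on $N_t$.

\begin{lemma}\label{lem:readout}
Let $D\subset\R^p$ lie in a ball of radius $\Delta$. Let $\psi:D\to\R^{N_t}$ be a fixed $K$-Lipschitz map with $\norm\psi\le\eps K\Delta$ on $D$, where $0<\eps\le1$. With probability at least $1-e^{-u^2/2}$,
\[
\sup_D|U\psi|\le CK\Delta\big(\sqrt{\eps p}+\eps\sqrt k+\eps u\big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For $0<v\le1$, the set $\psi(D)$ is covered by $(3/v)^p$ balls of radius $2vK\Delta$. Since $\int_0^\eps\sqrt{\log(3/v)}\,dv\le C\sqrt\eps$, fact (T4) bounds the expected supremum by the first two terms. The supremum is an $\eps K\Delta$-Lipschitz function of the standard Gaussian matrix $\sqrt{N_t}\,U$, so (T1) gives the third term.
\end{proof}

\section{Deriving the main result}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
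Let $\eta$ be a small constant, to be fixed in Step 2. Put
\[
m=\lfloor c'_\eta N\rfloor,\qquad\rho_0=\rho\min\{r_\eta/3,\,1/(2B)\},\qquad s_*=e^{-2N}.
\]
By the assumption $\rho^2N\ge Ck$, we may take $N$, $m/k$ and $\rho_0^2m/k$ to be larger than any constant that we need. Write $y_s=(1-s)F(x_0)+sF(x_1)$.

\medskip\noindent\emph{Step 1: Anchors on the segment.}
Let $\tau(s)=\min\{\eta\rho_0,s,1-s\}$. Start from $s_1=s_*$, and put $s_{j+1}=\min\{s_j+\tau(s_j)/4,\,1-s_*\}$ until $1-s_*$ is reached. Each step but the last multiplies $s$ by $5/4$, or multiplies $1-s$ by $3/4$, or adds $\eta\rho_0/4$ to $s$. So there are at most $CN$ anchors $s_j$. Define
\[
\tau_j=\tau(s_j),\qquad I_j=(s_j-\tau_j/2,\ s_j+\tau_j/2),\qquad\rho_j=\tau_j/\eta\le\rho_0 .
\]
The intervals $I_j$ cover $[s_*,1-s_*]$. As $\tau$ is $1$-Lipschitz, we have $\tau_j/2\le\tau(s)\le3\tau_j/2$ on $I_j$. In particular, $\rho_j\le3\rho_i$ whenever $I_i$ meets $I_j$.

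Assume that the bounds of Lemma~\ref{lem:norm} hold, and that $x_0$, $x_1$ and all the $x_{s_j}$ are typical. This fails with probability at most $CN|G|e^{-cd_1}$. Since $N\le|G|d_1$ and $d_1\ge C\log(2|G|)$, that is at most $e^{-cd_1/2}$. Next, assume that Lemma~\ref{lem:linear} holds at every $x_{s_j}$ with $r=3\rho_j$. This fails with probability at most $CNe^{-m}$ over $\Gamma$.

Put $\Theta(s,a)=H(x_s+\Gamma a)$. The first pre-activation of this input is
\[
z^{(1)}(x_0)+s\big(z^{(1)}(x_1)-z^{(1)}(x_0)\big)+\Lambda_1\Gamma a,
\]
which is $4B$-Lipschitz in $(s,a)$. The later layers have bounded norms. Hence $\Theta$ and all the maps $a\mapsto J(x_{s_j})\Gamma a$ are $K$-Lipschitz, for a constant $K\ge C_1$ that does not depend on $\eta$.

\medskip\noindent\emph{Step 2: Four events for the final layer.}
From now on only $U$ is random. Let $A_j=UJ(x_{s_j})\Gamma\in\R^{k\times m}$ and $\epsilon_j=\gamma\sqrt m\,\rho_j/5$. We claim that, except with probability $CNe^{-m/32}+e^{-c\rho^2N}$, the following hold for all $j$:
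\begin{align}
|A_j^\top v|&\ge\gamma\sqrt m\,|v| &&\text{for }v\in\R^k,\label{eq:E1}\\
|F(x_s+\Gamma a)-F(x_s)-A_ja|&\le\epsilon_j &&\text{for }s\in I_j,\ |a|\le3\rho_j,\label{eq:E2}\\
|F(x_s)-y_s|&\le\epsilon_j &&\text{for }s\in I_j,\label{eq:E3}\\
|F(x_s+\Gamma a)-F(x_i)|&\le e^{-N} &&\text{for }i\in\{0,1\},\ |(s-i,a)|\le3s_*/\eta.\label{eq:E4}
\end{align}

The rows of $A_j$ are iid centered Gaussians. Their covariance $\Sigma$ satisfies $\Sigma\succeq4\gamma^2I$ by Lemma~\ref{lem:linear}. So $A_j^\top=\Sigma^{1/2}Z$ for an $m\times k$ standard Gaussian matrix $Z$, and \eqref{eq:E1} follows from (T2) with $u=\sqrt m/4$.

For \eqref{eq:E2}, let $\psi_j(s,a)=\Theta(s,a)-\Theta(s,0)-J(x_{s_j})\Gamma a$. This map is $3K$-Lipschitz, and its domain lies in a ball of radius $4\rho_j$ in $\R^{m+1}$. Replacing $s$ by $s_j$ and using Lemma~\ref{lem:linear}, we get
\[
\norm{\psi_j}\le K\tau_j+3C_1\eta\rho_j\le4K\eta\rho_j .
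\]
Lemma~\ref{lem:readout} with $\eps=\eta$ and $u=\sqrt{2m}$ gives $\sup|U\psi_j|\le C_2K\sqrt{\eta m}\,\rho_j$, where $C_2$ is absolute.

For \eqref{eq:E3}, write $F(x_s)-y_s=U\psi(s)$, where $\psi(s)=\Theta(s,0)-(1-s)\Theta(0,0)-s\Theta(1,0)$. This map is $2K$-Lipschitz and vanishes at $0$ and $1$. Lemma~\ref{lem:readout} on $[0,1]$ gives $\sup|U\psi|\le CK(\sqrt k+u)$. Taking $u$ to be a small constant multiple of $\rho\sqrt N$ proves \eqref{eq:E3} for all $j$ with $\rho_j=\rho_0$. For any other $j$ we have $\tau_j=\min\{s_j,1-s_j\}$, so $\norm\psi\le3K\tau_j$ on $I_j$. Lemma~\ref{lem:readout} on $I_j$, with $\Delta=2\tau_j$, $\eps=1$ and $u=\sqrt{2m}$, gives $\sup_{I_j}|U\psi|\le C_3K\eta\sqrt m\,\rho_j$, where $C_3$ is absolute.

We now fix $\eta$ so that $C_2K\sqrt\eta$ and $C_3K\eta$ are at most $\gamma/5$. This is possible because $K$ and $\gamma$ do not depend on $\eta$. Then \eqref{eq:E2} and \eqref{eq:E3} hold.

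Finally, apply Lemma~\ref{lem:readout} to $\Theta(s,a)-\Theta(i,0)$ with $u=\sqrt{2m}$. It bounds the left side of \eqref{eq:E4} by $C\sqrt m\,e^{-2N}\le e^{-N}$.

\medskip\noindent\emph{Step 3: The path.}
By \eqref{eq:E1}, the matrix $Q_j=\gamma\sqrt m\,A_j^\top(A_jA_j^\top)^{-1}$ has spectral norm at most one, and $A_jQ_j=\gamma\sqrt m\,I$. Let $(\phi_j)$ be a continuous partition of unity on $[s_*,1-s_*]$ subordinate to $(I_j)$. For $s$ in this interval and $v$ in the closed unit ball $Y\subset\R^k$, define
\[
a_j=\rho_jQ_jv,\qquad a(s,v)=\sum_j\phi_j(s)a_j,\qquad f(s,v)=F(x_s+\Gamma a(s,v))-y_s .
\]
We show that $v^\top f(s,v)>0$ when $|v|=1$. Among the indices with $\phi_j(s)>0$, let $i$ minimize $\rho_j$. For each of these indices $|a_j|\le\rho_j\le3\rho_i$, so $a=a(s,v)$ also satisfies $|a|\le3\rho_i$. Decompose
\[
f(s,v)=\sum_j\phi_jA_ja_j+\sum_j\phi_j(A_i-A_j)a_j+\big[F(x_s+\Gamma a)-F(x_s)-A_ia\big]+\big[F(x_s)-y_s\big].
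\]
Let $\bar\epsilon=\sum_j\phi_j\epsilon_j$, so that $\bar\epsilon\ge\epsilon_i$. The first term equals $5\bar\epsilon v$. Applying \eqref{eq:E2} at the point $(s,a_j)$ with both indices $i$ and $j$ gives $|(A_i-A_j)a_j|\le\epsilon_i+\epsilon_j$. So the second term has norm at most $2\bar\epsilon$. By \eqref{eq:E2} and \eqref{eq:E3}, each of the last two terms has norm at most $\bar\epsilon$. Thus $v^\top f(s,v)\ge\bar\epsilon>0$.

Let $T(s,v)$ be the point of $Y$ nearest to $v-f(s,v)$. If $T(s,v)=v$, then either $f(s,v)=0$, or $|v|=1$ and $f(s,v)$ is a negative multiple of $v$. We have just excluded the second case. By (T6), the zero set of $f$ has a connected subset that meets both $s=s_*$ and $s=1-s_*$. This subset lies in one component of $\{|f|<e^{-N}\}$. That set is relatively open in a convex set, so its components are path connected. We obtain a path of pairs $(s,v)$, from $s=s_*$ to $s=1-s_*$, along which $|f|<e^{-N}$.

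Map this path into the input space by $(s,v)\mapsto x_s+\Gamma a(s,v)$. The image satisfies both conclusions of the theorem, since $\norm{\Gamma a}\le2B\rho_0\le\rho$. At its first point, every index with $\phi_j(s_*)>0$ has $\tau_j\le2s_*$, and so $|a|\le2s_*/\eta$. By \eqref{eq:E4}, the straight segment from $x_0$ to this point also satisfies both conclusions. The same holds at the other end.

The total failure probability over $\Gamma$ and $U$ is at most $CNe^{-m/32}+e^{-c\rho^2N}$, which is at most $e^{-c\rho^2N}$ after decreasing $c$. The conclusion does not mention $\Gamma$, so the same bound holds over $U$ alone.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Both $d_1$ and $N$ are at least $N_0/\kappa$, and $|G|\le N_0$. So Theorem~\ref{thm:main} applies with $\rho=1$ for large $N_0$, and its path exists except with probability $O(e^{-cN_0})$.

If $|F(x_0)-F(x_1)|\le\delta'$, then $|F-F(x_0)|\le\delta'+e^{-N}\le\delta$ along the path. It remains to bound the probability of the conditioning event from below. By Step 1 above, $\norm{H(x_0)-H(x_1)}\le K$ with probability at least $1/2$. Given this, the conditioning event has probability at least $\Pr[K|\zeta|\le\delta']$, where $\zeta\sim\cN(0,I_k)$. This is positive and independent of $N_0$, which proves the first part.

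For the second part, the \emph{margin} of an output $y$ in class $i$ is $\min_{j\ne i}(y_i-y_j)$, or $\pm y$ when $k=1$. It is a concave, $\sqrt2$-Lipschitz function of $y$. So if both endpoints have margin above $2e^{-N}$ in one class, the path stays in that decision region. A typical input has $\norm{H(x)}\ge\gamma$, and hence has a margin in $[0,2e^{-N}]$ with probability $O(e^{-N})$. Thus $x_0,x_1$ lie in different components of a common region with probability $O(e^{-cN_0})$. By Markov's inequality, outside a set of networks of probability $O(e^{-cN_0/2})$, this happens with probability at most $e^{-cN_0/2}$ over the inputs. If a region has measure $p$ and its components have measures $p_1\ge p_2\ge\cdots$, then
\[
e^{-cN_0/2}\ge\sum_ip_i(p-p_i)\ge(p-p_1)^2 .\qedhere
\]
\end{proof}

\section{Inputs that are not connected}\label{sec:negative}

\subsection{Narrow networks}
\begin{proof}[Proof of Proposition~\ref{prop:width}]
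We have $F(x_0)=w^{-1/2}\sum_ju_j|z_j|$ and $F(x_1)=w^{-1/2}\sum_ju_j|z'_j|$, where $u,z,z'$ are independent standard Gaussian vectors in $\R^w$. With probability at least $e^{-Cw}$,
\[
u_1\in[2\sqrt w,3\sqrt w],\qquad z_1\in[\sqrt w,2\sqrt w],\qquad u_j\in[-1,0]\ \text{ and }\ |z_j|,|z'_j|\le1\ \text{ for }j\ge2 .
\]
Then $F(x_0)\ge\sqrt w$. Moreover, $F(x_1)=F(x_0)$ for some value of $z'_1$ in $[-5\sqrt w/2,-\sqrt w/2]$, and $F(x_1)$ is $3$-Lipschitz in $z'_1$. So with conditional probability at least $\delta'e^{-Cw}$, we have $z'_1<0$ and $|F(x_0)-F(x_1)|\le\delta'$. The first pre-activation must then vanish somewhere on any path from $x_0$ to $x_1$. At that point $F\le0$, so $F$ varies by at least $1>2\delta$ along the path.
\end{proof}

\subsection{The covariance of a deep ReLU network}
We turn to the setting of Theorem~\ref{thm:islands}. Let $S=\{x:\norm x=1\}$, and let $\bar H$ be the average of $H$ over $S$. Put
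\[
\lambda=\frac{3\pi}t,\qquad h(x)=\frac{\sqrt2}\lambda\big(H(x)-\bar H\big),\qquad\cK(r)=1-\Big(\frac r{1+r}\Big)^2 .
\]
The next lemma combines known facts: the ReLU kernel formula \cite{CS}, its behavior at large depth \cite{HDR,BGW}, and concentration at finite width \cite{DFS}. We prove the uniform version that we need.

\begin{lemma}\label{lem:kernel}
There is an absolute constant $C_0$ with the following property. For every $\eps\in(0,1)$ and every $t\ge t_0(\eps)$ there is $C$ such that, if $d\ge C$ and $w\ge Cd$, then with probability at least $1-e^{-d}$ over the hidden layers:
\begin{enumerate}
\item $\norm{\bar H}\le2$, and $|\langle h(x),h(x')\rangle-\cK(\angle(x,x')/\lambda)|\le\eps$ for all $x,x'\in S$;
\item $\E_U\sup_{x\in D}|Uh(x)|\le C_0\sqrt d$ for every cap $D\subset S$ of angular radius $9\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\varphi:[0,\pi]\to[0,\pi]$ by $\cos\varphi(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$. By \cite{CS}, if two unit vectors at angle $\theta$ enter a layer, then the expected Gram matrix of their images is that of two unit vectors at angle $\varphi(\theta)$. The map $\varphi$ is increasing, and $\varphi(\theta)<\theta$ for $\theta>0$. A Taylor expansion gives
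\[
\frac1{\varphi(\theta)}=\frac1\theta+\frac1{3\pi}+O(\theta).
\]
Let $\varphi_t$ be the $t$-th iterate. Summing this relation shows that, as $t\to\infty$, we have $\varphi_t(\lambda r)/\lambda\to r/(1+r)$ for each fixed $r$, and $\varphi_t(\pi)/\lambda\to1$. By monotonicity, the function $\Delta_t(\theta)=2\sin(\varphi_t(\theta)/2)/\lambda$ therefore satisfies
\begin{equation}\label{eq:limit}
\sup_{\theta\in[0,\pi]}\Big|\Delta_t(\theta)-\frac{\theta/\lambda}{1+\theta/\lambda}\Big|\longrightarrow0 .
\end{equation}
Note also that $\Delta_t(\theta)\le\theta/\lambda$.

Fix a large $t$, and then a small $\eps_1>0$ that depends on $t$ and $\eps$. By Lemma~\ref{lem:norm}, $H$ is $K_t$-Lipschitz with $K_t=(8\sqrt2)^t$, except with probability $4te^{-w/2}$. Consider a fixed pair $x,x'\in S$. Given the earlier layers, the Gram matrix of the pair at a layer is an average of $w$ iid matrices. These have bounded sub-exponential norm as long as the previous norms are at most $2$, and their mean depends continuously on the previous Gram matrix. By (T3), the final Gram matrix is within any prescribed error of that of two unit vectors at angle $\varphi_t(\angle(x,x'))$, except with probability $Ce^{-cw}$. We take a union bound over the pairs in a fine net of $S$, which has $e^{O(d)}$ points, and use the Lipschitz bound. If $w/d$ is large enough, then with probability at least $1-e^{-d}$, for all $x,x'\in S$,
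\begin{equation}\label{eq:finite}
\norm{H(x)}\le2,\qquad\big|\norm{H(x)-H(x')}/\lambda-\Delta_t(\angle(x,x'))\big|\le\eps_1 .
\end{equation}

Let $o,o'$ be independent uniform points of $S$. By polarization,
\begin{align*}
\lambda^2\langle h(x),h(x')\rangle={}&\E\norm{H(x)-H(o')}^2+\E\norm{H(x')-H(o)}^2\\
&-\E\norm{H(o)-H(o')}^2-\norm{H(x)-H(x')}^2 .
\end{align*}
A uniform point makes an angle of at least $1$ with any given point, with probability tending to one as $d\to\infty$. By \eqref{eq:limit} and \eqref{eq:finite}, each of the three expectations is $(1\pm\eps/4)\lambda^2$, and the last squared norm is $(1-\cK(\angle(x,x')/\lambda)\pm\eps/4)\lambda^2$. This proves the first part.

For $0<v\le1$, a cap $D$ as in the second part is covered by $(C/v)^d$ subsets of $S$ of angular diameter $\lambda v$, with $C$ absolute. The image of each under $h$ has diameter at most $\sqrt2\min\{v+\eps_1,K_tv\}$. So $h(D)$ is covered by $(C/u)^d$ balls of radius $u$ when $4\eps_1\le u\le2$, and by $(CK_t/u)^d$ such balls when $u<4\eps_1$. Since $\norm h\le2$, fact (T4) bounds the expected supremum by an absolute multiple of
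\[
\sqrt d\,\big(1+\eps_1\sqrt{\log(K_t/\eps_1)}\big).
\]
The factor in parentheses is at most $2$ when $\eps_1$ is small enough.
\end{proof}

\subsection{Exponentially many components}
\begin{proof}[Proof of Theorem~\ref{thm:islands}]
Since $F$ and $-F$ have the same law, it suffices to treat $\{F>0\}$. Put $\eta=10^{-6}$ and $\eps=\eta/4$. Choose an absolute constant $q\ge2/\eta$ so that $T=\sqrt{2qd}$ satisfies $(C_0+1)\sqrt d\le0.005\,T$.

A cap of angular radius $\theta<\pi/2$ has relative measure at most $\sin^{d-1}\theta$. Hence, for an absolute $\theta_0>0$, we can choose $\lceil e^d\rceil$ groups of $M=\lceil e^{qd}\rceil$ points $x_i\in S$, with all pairwise angles at least $\theta_0$. Let $t$ be so large that Lemma~\ref{lem:kernel} applies, that $18\lambda<\theta_0/2$, and that $\cK(\theta_0/(2\lambda))\le\eps$. Condition on hidden layers that satisfy the lemma. Then
\[
F(x)=\frac\lambda{\sqrt2}\big(X(x)+X_0\big),\qquad X(x)=Uh(x),\qquad X_0=\frac{\sqrt2}\lambda U\bar H ,
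\]
and $|X_0|\le\sqrt d$ except with probability $2e^{-\lambda^2d/16}$.

Let $D_i$ be the closed cap of angular radius $9\lambda$ around $x_i$. These caps are disjoint. Pick a point $x'_i$ on the boundary $\partial D_i$, and put
\[
\Psi_i=h(x_i)-3h(x'_i),\qquad Z_i=U\Psi_i/\norm{\Psi_i}.
\]
We have $\cK(9)=19/100$ and $\cK(18)=37/361$. Thus $\norm{\Psi_i}^2=8.86\pm16\eps$ lies in $[8,9]$. Every point of $\partial D_i$ is at angle $9\lambda$ from $x_i$, and at angle at most $18\lambda$ from $x'_i$. As $\cK$ is decreasing,
\begin{equation}\label{eq:cov}
\begin{aligned}
\Cov(X(x_i),Z_i)&\ge\tfrac13\big(1-3\cK(9)-4\eps\big)\ge0.1,\\
\Cov(X(x),Z_i)&\le\tfrac13\big(\cK(9)-3\cK(18)+4\eps\big)\le-0.03\qquad\text{for }x\in\partial D_i .
\end{aligned}
\end{equation}
For $i\ne j$ we have $|\langle\Psi_i,\Psi_j\rangle|\le32\eps$. So the standard Gaussians $Z_i$ have correlations at most $\eta$.

Fix one group. By (T5), the maximum of its $Z_i$ dominates $\sqrt\eta\,\xi_0+\sqrt{1-\eta}\max_{1\le i\le M}\xi_i$, where the $\xi_i$ are iid standard Gaussians. We have $\sqrt\eta\,\xi_0\ge-\eta T$ except with probability $e^{-\eta qd}$. The tail bound $\Pr[\xi_1\ge u]\ge e^{-u^2/2}/(6u)$, valid for $u\ge1$, gives for large $d$
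\[
\Pr\Big[\max_{1\le i\le M}\xi_i<(1-\eta)T\Big]\le\exp\big(-e^{\eta qd}/(6T)\big)\le e^{-\eta qd}.
\]
So, except with probability $2e^{-\eta qd}$, some index in the group has $Z_i\ge(1-3\eta)T$.

We next control the rest of the field at such an index. The process
\[
X_i(x)=X(x)-\Cov(X(x),Z_i)Z_i
\]
is independent of $Z_i$, and its variance is at most $2$ at every point. By Jensen's inequality, $\E\sup_{D_i}|X_i|\le\E\sup_{D_i}|X|\le C_0\sqrt d$. By (T1), the supremum exceeds $C_0\sqrt d+4\sqrt\eta\,T$ with probability at most $e^{-8\eta qd}$. Using the independence and a union bound, the probability that some index in the group has both such a large supremum and $Z_i\ge(1-3\eta)T$ is at most
\[
M\,e^{-(1-6\eta)qd}\,e^{-8\eta qd}\le2e^{-2\eta qd}.
\]

Since $\eta q\ge2$, a union bound over the groups shows the following, except with probability $8e^{-d}+2e^{-\lambda^2d/16}$. Every group has an index $i$ with
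\[
Z_i\ge0.99\,T,\qquad|X_0|+\sup_{D_i}|X_i|\le(C_0+1)\sqrt d+0.004\,T\le0.009\,T .
\]
By \eqref{eq:cov}, for such an index $X(x_i)+X_0\ge0.02\,T$, whereas $X+X_0\le-0.02\,T$ on $\partial D_i$. In particular $F(x_i)\ge c\sqrt d$. As $F$ is positively homogeneous, $F\le0$ on the whole boundary of the cone over $D_i$, including the origin. The component of $\{F>0\}$ that contains $x_i$ thus lies in the interior of this cone. These interiors are disjoint, so each of the $\lceil e^d\rceil$ groups contributes a different component.
\end{proof}

\end{document}
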